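\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lnb}{\mathcal L_{\mathrm{nb}}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1(#1)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\ld}{\mathrm{Ldim}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The Exact Price of a Misspecified Manipulation Graph\\ in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

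\begin{document}
\maketitle

\begin{abstract}
A strategic classifier is trained against a model of what agents can do, and any such model is wrong about some agents. Cohen, Mansour, Moran and Shao studied a class of manipulation graphs of out-degree $k$ whose best member is wrong about a $\Delta$ fraction of the population. They obtained excess error $6k\Delta$. They asked whether the multiplicative factor can be removed, and how to learn online when no graph in the class is correct.

We answer both questions. The optimal factor is exactly $1-1/k$. A proper learner attains excess error $(1-1/k)\Delta+\eps$ from a sample polynomial in $k$, $1/\eps$, and the VC dimensions of the hypothesis and graph classes. Any smaller factor requires a sample linear in the \emph{number} of hypotheses, even for improper learners and a single candidate graph.

The same threshold governs online learning when the original features are revealed after each round. There we approach the factor $1-1/k$ with an additive regret of order $\sqrt T$, up to logarithms. A learner that only sees manipulated features can attain the factor $1-1/(k+1)$ in both settings. The algorithms attaining these factors compare graph--hypothesis pairs two at a time, by checking the moves that the two graphs propose.
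\end{abstract}

\section{Introduction}

In strategic classification \cite{HMPW16}, people change their features in order to be accepted by a published classifier. The feasible changes are commonly described by a manipulation graph \cite{ZC21}, whose arcs lead from a feature vector to those reachable from it. When this graph is known and has bounded degree, every learnable class remains learnable \cite{CMMS24}.

A decision maker rarely knows the graph. A lender may have many plausible theories of how applicants raise their credit scores. Even the best theory will overlook a trick known to some applicants, and will credit others with options they do not have. These errors are hard to see, because each applicant responds to one classifier and reveals at most one of her moves. This leads to the following question:
\begin{center}
\textbf{How much accuracy must be lost when every available model of manipulation is wrong?}
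\end{center}

Cohen, Mansour, Moran and Shao \cite{CMMS24} formalized the problem. The learner has a hypothesis class $\cH$ and a class $\cG$ of graphs. These graphs and the true graph have out-degree at most $k$. The best graph in $\cG$ gets the neighborhood of a random agent wrong with probability $\Delta$. Their algorithm selects a graph and then minimizes the loss under it. Its error exceeds that of the best hypothesis by at most $6k\Delta+\eps$. With twenty possible moves and a model that is right about $99\%$ of the agents, this guarantee is empty. They left open both the removal of the factor and the online version of the problem.

\subsection{Results Overview}

We show that errors in the model need not be amplified at all, and we find their exact price. Table~\ref{tab} collects the results.

\paragraph{PAC Learning}
In the setting of \cite{CMMS24}, the optimal factor is $1-1/k$. It is attained with $\tilde O(k^{O(1)}(\vcd(\cH)+\vcd(\cG))/\eps^2)$ agents, so $\cG$ may be infinite (Theorem~\ref{thm:pac}). Every smaller factor requires $\Omega(|\cH|)$ agents (Theorem~\ref{thm:lb}). Trying each hypothesis in turn achieves the factor $0$ with $\tilde O(|\cH|/\eps^2)$ agents. Thus the worst-case sample complexity jumps from logarithmic to linear in $|\cH|$ precisely at $1-1/k$.

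\paragraph{Online Learning}
Let $\Delta_T$ be the number of rounds on which the best graph is wrong. Suppose the original features are revealed after each round. For every Littlestone class, finite $\cG$ and $\gamma\in(0,1]$, we obtain regret $(1-1/k+\gamma)\Delta_T+\tilde O(\sqrt{T/\gamma})$ (Theorem~\ref{thm:online}). The constant $1-1/k$ is again optimal. Randomization is needed: with this feedback, deterministic learners can be forced to make a number of mistakes linear in $|\cH|=|\cG|$, even in the realizable case \cite{CMMS24}.

\paragraph{Post-Manipulation Feedback}
Suppose the learner sees only manipulated features, so that it never observes an arc of the true graph. The factor $1-1/(k+1)$ is still attainable in the PAC setting, and online with an additive $\tilde O(T^{2/3})$. We also obtain regret $5\Delta_T+\tilde O(\sqrt T)$ (Theorem~\ref{thm:sqrt}).

\begin{table}[t]
\centering
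\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Feedback & PAC excess error & Regret & Lower bound on factor\\ \hline
$(x,v)$ & $(1-\frac1k)\Delta+\eps$ & $(1-\frac1k+\gamma)\Delta_T+\tilde O(\sqrt{T/\gamma})$ & $1-\frac1k$\\ \hline
$v$ only & $(1-\frac1{k+1})\Delta+\eps$ & $(1-\frac1{k+1})\Delta_T+\tilde O(T^{2/3})$ & $1-\frac1k$\\
 & & $5\Delta_T+\tilde O(\sqrt T)$ & \\ \hline
\end{tabular}
\caption{Here $x$ and $v$ are the original and manipulated features, observed after the round. The regret bounds hide factors polynomial in $k$, $\ld(\cH)$, $\log|\cG|$ and $\log T$. The previous PAC bound was $6k\Delta+\eps$, with $x$ observed in advance \cite{CMMS24}.}
\label{tab}
\end{table}

\subsection{Related work}

The closest work is \cite{CMMS24}. Ahmadi, Yang and Zhang \cite{AYZ24} subsequently gave deterministic online learners for misspecified graph classes under post-manipulation feedback. Their bounds scale with the out-degree of the \emph{union} of all graphs in $\cG$, which can be $k|\cG|$. For a graph that is known exactly, Hutton, Melrod and Shao \cite{HMS26} obtained regret $O(\sqrt{T\log|\cH|})$, improving on \cite{ABY23}. One part of the proof of Theorem~\ref{thm:sqrt} adapts their use of rejections as full-information rounds. Approximate manipulation graphs were studied under a different loss in \cite{LU22,LUB23}. Shao, Blum and Montasser \cite{SBM23} proved $\Omega(|\cH|)$ lower bounds for unknown manipulations of unrestricted size. Our lower bound holds at each fixed degree.

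Several of our tools come from other areas. Pairwise tests are classical in density estimation \cite{DL01}, where Bousquet, Kane and Moran \cite{BKM19} found the optimal approximation factor. The equilibrium of a pairwise comparison game is the von Neumann winner of dueling bandits \cite{DHSSZ15}. Our lower bound is a hide-and-seek argument in the spirit of \cite{Sha14,DS18}. For contrast, sample-efficient learners in linear bandits must in general amplify misspecification by about the square root of the dimension \cite{LSW20}.

\section{Model}

\subsection{Strategic Classification}

Let $\cX$ be a countable feature space and let $k\ge1$. We identify a hypothesis with the subset of $\cX$ that it accepts. Graphs are directed and loopless, have vertex set $\cX$, and have out-degree at most $k$. We write $N_G(x)$ for the out-neighbors of $x$, and $N_G[x]=N_G(x)\cup\{x\}$.

An \emph{agent} is a triple $(x,R,y)$. Here $x$ is her original feature vector, $y\in\{0,1\}$ is her label, and $R=N_{G^\star}[x]$ is her set of \emph{options} in the unknown true graph $G^\star$. Our upper bounds use only that $x\in R$ and $|R|\le k+1$, so they allow agents with the same features to have different options.

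Facing $h$, the agent moves to a point $v\in R\cap h$ and is accepted. If there is no such point, she stays at $v=x$ and is rejected. She chooses among accepted options by a private ranking of $R$ in which $x$ comes first. The ranking may be random, but it does not depend on $h$. This covers agents who make their cheapest successful move, as well as the uniform tie-breaking of \cite{CMMS24}. Remark~\ref{rem:ties} treats arbitrary tie-breaking.

\begin{definition}[Strategic loss]
For an agent $(x,R,y)$, let $a(h)=\ind{R\cap h\ne\emptyset}$. The loss of $h$ is
\[
\ell(h)=\ind{a(h)\neq y}=y+(1-2y)\,a(h).
\]
We write $\ell_G(h)$ for the same quantity with $N_G[x]$ in place of $R$. The graph $G$ is \emph{right} about the agent if $N_G[x]=R$, and \emph{wrong} otherwise.
\end{definition}

\subsection{Learning with Strategic Agents}

The learner knows $k$, $\cH$ and $\cG$. In round $t$ it implements a hypothesis $h_t\subseteq\cX$, which may be drawn at random and need not lie in $\cH$. One agent then responds to the realized $h_t$. We make no realizability assumption on either class.

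\paragraph{PAC Learning}
Agents, together with their rankings, are drawn independently from a distribution $\cD$. After $T$ rounds the learner outputs a hypothesis. Define
\[
\cL(h)=\E_\cD\,\ell(h),\quad \OPT=\inf_{h\in\cH}\cL(h),\quad \Lnb(G)=\Pr\nolimits_\cD(G\text{ is wrong}),\quad \Delta=\inf_{G\in\cG}\Lnb(G).
\]
We write $\vcd(\cG)$ for the VC dimension of the arc sets of the graphs in $\cG$, viewed as subsets of $\cX^2$. It is at most $\log_2|\cG|$. In sample bounds, $\tilde O$ hides polylogarithmic factors in $k$, $1/\eps$, $1/\delta$ and the dimensions.

\paragraph{Online Learning}
An arbitrary sequence of $T$ agents is fixed in advance. Let $\ell_t$ be the loss on agent $t$, and define
\[
\Reg(T)=\sum_{t=1}^T\ell_t(h_t)-\min_{h\in\cH}\sum_{t=1}^T\ell_t(h),\qquad
\Delta_T=\min_{G\in\cG}|\{t:G\text{ is wrong about agent }t\}|.
\]

\subsection{Uncertainties about the Features}

We consider two kinds of feedback, both received at the end of the round.
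\begin{enumerate}
\item \textbf{$(x,v)$-feedback:} the learner sees $x_t$, $v_t$ and $y_t$. We set $\kappa=k$.
\item \textbf{$v$-feedback:} the learner sees only $v_t$ and $y_t$. We set $\kappa=k+1$.
\end{enumerate}
In both cases let $c=1-1/\kappa$. The learner always knows whether the agent was accepted, and a rejection reveals $x_t=v_t$. The PAC learner of \cite{CMMS24} additionally sees $x_t$ before choosing $h_t$. Our upper bounds do not need this, and our PAC lower bound allows it.

\section{Highlights of the Main Results}

\subsection{Comparing Two Candidates}

Under a wrong graph, a good hypothesis can look bad and a bad one can look good on the same agent. The usual analysis of loss minimization therefore loses $2\Delta$, even if the best graph is given to us. We construct a comparison in which all errors have the same sign.

A \emph{candidate} is a pair $e=(G,h)$. Fix an agent and two graphs $G,G'$, and let $U=N_G[x]\cup N_{G'}[x]$. For a hypothesis $h$, each graph that predicts acceptance must name a move. The graph $G$ names the first element of $N_G[x]\cap h$ in a fixed enumeration of $\cX$, and $G'$ does likewise. Let $W(h)$ be the set of these at most two \emph{witnesses}. Let $Z(h)=\ind{W(h)\cap R\ne\emptyset}$ indicate that some witness is really available. Define
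\begin{equation}\label{eq:phi}
\varphi(h)=\begin{cases}
1-|R\setminus(U\cup h)|/\kappa & \text{if } Z(h)=1,\\
|R\cap h|/\kappa & \text{if } Z(h)=0,
\end{cases}
\end{equation}
with one exception: under $(x,v)$-feedback we put $\varphi(h)=1$ whenever $x\in h$. The definition is symmetric in $G$ and $G'$. The \emph{duel} between $e=(G,h)$ and $e'=(G',h')$ is
\[
D(e,e')=(1-2y)\bigl(\varphi(h)-\varphi(h')\bigr)=-D(e',e).
\]

\begin{lemma}\label{lem:duel}
For every agent and every two candidates,
\[
\bigl|D(e,e')-(\ell(h)-\ell(h'))\bigr|\le c\cdot\ind{G\text{ and }G'\text{ are both wrong}}.
\]
\end{lemma}
\begin{proof}
It suffices to show that, for every $h$, the difference $a(h)-\varphi(h)$ lies in $[0,c]$ and vanishes if either graph is right. This is clear in the exceptional case, so consider \eqref{eq:phi}. If $a(h)=0$, then $Z(h)=0$ because $W(h)\subseteq h$, and $\varphi(h)=0$.

Suppose $a(h)=1$. We claim that $\varphi(h)\in[1/\kappa,1]$. Let $R'=R$ under $v$-feedback. Let $R'=R\setminus\{x\}$ under $(x,v)$-feedback, where now $x\notin h$. Then $|R'|\le\kappa$. The sets $R\cap h$ and $R\setminus(U\cup h)$ are disjoint subsets of $R'$, and the first is nonempty. So the first has size between $1$ and $\kappa$, and the second has size at most $\kappa-1$. This proves the claim.

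Finally, if $a(h)=1$ and one graph is right, then its witness lies in $R$, and $R\subseteq U$. Hence $\varphi(h)=1$.
\end{proof}

The acceptance indicator $a(h)$ is an OR over options that we cannot see. The point of \eqref{eq:phi} is that it can be estimated for all pairs of candidates at once.

\begin{lemma}\label{lem:probe}
Let $J=4(k+1)^2$, $B=68J^4$ and $q=1/(2J^2)$. There is a random hypothesis, called a \emph{probe}, whose law depends only on $k$ and which has the following properties for every agent.
\begin{enumerate}
\item[(i)] From one probe and its feedback, the learner can compute $\hat D(e,e')$ for all candidates $e,e'$, where $\hat D$ is antisymmetric, $|\hat D|\le B$, and $\E\hat D(e,e')=D(e,e')$.
\item[(ii)] Each $u\in R$ is observed as $v$ with probability at least $q$.
\item[(iii)] Under $(x,v)$-feedback, if $R\subseteq U$, then $\hat D(e,e')$ does not depend on the agent's ranking.
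\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
Accept each point independently with probability $p$. A rejection certifies that no accepted point is an option, which lets us test witnesses. An acceptance samples an option. After rescaling, the relevant probabilities are polynomials in $p$ of degree at most $k+1$, and we extrapolate them to $p=0$. The proof is in Appendix~\ref{app:probe}.
\end{proof}

\subsection{PAC Learning}

The algorithm has three steps.
\begin{itemize}
\item \underline{Cover:} Use probes to replace $\cH$ and $\cG$ by finite classes.
\item \underline{Duel:} Average $\hat D$ over further probes. Find a distribution $\pi$ over candidates that loses to no candidate in the resulting zero-sum game.
\item \underline{Output:} Test hypotheses drawn from $\pi$, and return one whose loss is not much above their average.
\end{itemize}

\begin{theorem}\label{thm:pac}
Let $\eps,\delta\in(0,1/3)$. Under $(x,v)$-feedback there is a learner that interacts with
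\[
\tilde O\!\left(\frac{k^{O(1)}\,(1+\vcd(\cH)+\vcd(\cG))}{\eps^2}\right)
\]
agents and, with probability at least $1-\delta$, outputs $\hat h\in\cH$ such that
\[
\cL(\hat h)\le\OPT+\Bigl(1-\frac1k\Bigr)\Delta+\eps .
\]
Under $v$-feedback the same holds with the factor $1-\frac1{k+1}$, and with $\log|\cG|$ in place of $\vcd(\cG)$.
\end{theorem}
\begin{proof}[Proof sketch]
The game is antisymmetric, so $\pi$ exists. Consider its duel with the candidate formed by the best graph and the best hypothesis. By Lemma~\ref{lem:duel}, this duel is exact whenever the best graph is right, however poor the graphs in the support of $\pi$ may be. On the remaining agents it errs by at most $c$. The proof is in Appendix~\ref{app:pac}.
\end{proof}

The $\log|\cG|$ lower bound in \cite{CMMS24} chooses the true graph after the sample, so it does not conflict with our use of $\vcd(\cG)$. Next we show that the factor cannot be improved.

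\begin{theorem}\label{thm:lb}
Let $k,n\ge2$, $\lambda\in(0,1/3]$ and $\gamma\in(0,1/2)$, and put $T_0=\lfloor\gamma^4\lambda^2n/(625k)\rfloor$. There are classes with $|\cH|=n$ and $|\cG|=1$ for which the following hold under uniform tie-breaking and $(x,v)$-feedback.
\begin{enumerate}
\item[(a)] Consider any PAC learner using fewer than $T_0$ agents. It may be improper and may see each $x_t$ in advance during training. There are $G^\star$ and $\cD$ with $|\Delta-\lambda|\le\gamma\lambda$ and
\[
\E\,\cL(\hat h)\ge\OPT+\Bigl(1-\frac1k-\gamma\Bigr)\lambda .
\]
\item[(b)] For each $T\le T_0$ there is a random choice of $G^\star$ and of the agent sequence such that $\E\Delta_T=\lambda T$ and every online learner has $\E\,\Reg(T)\ge(1-\frac1k-\gamma)\lambda T$.
\end{enumerate}
\end{theorem}
Both dimensions of $\cH$ are at most $\log_2 n$. Thus any factor below $1-1/k$ requires exponentially many rounds in the dimension, at every level $\lambda\le1/3$ of misspecification.

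\begin{proof}[Proof sketch]
Positive agents have $k$ options that the model overlooks. A typical hypothesis accepts all of them with probability about $1/k$, and otherwise usually accepts none. One hidden hypothesis almost always accepts exactly one. A single option has the same distribution in both cases, so seeing it does not help to find the hidden hypothesis. The proof is in Appendix~\ref{app:lb}.
\end{proof}

The limiting factor $1$ remains attainable when there is no bound at all on the true degree.

\begin{proposition}\label{prop:unbounded}
Let $\cH$ and $\cG$ be finite, with all graphs in $\cG$ of out-degree at most $k$. Allow agents to have arbitrary, even infinite, option sets and to break ties arbitrarily. Under $v$-feedback, $\tilde O((k/\eps)^{O(1)}\log(2|\cH||\cG|))$ agents suffice to find $\hat h\in\cH$ with $\cL(\hat h)\le\OPT+\Delta+\eps$, with probability at least $1-\delta$.
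\end{proposition}

\subsection{Online Learning}

Online, the learner probes in a small fraction of the rounds and otherwise follows a candidate drawn from multiplicative weights. Let $\cG$ be finite, let $d=\ld(\cH)$, and put
\[
\Lambda=1+\ln|\cG|+d\ln(T+1).
\]
Recall that $B=O(k^8)$. The following learners do not need to know $\Delta_T$.

\begin{theorem}\label{thm:online}
Under $(x,v)$-feedback, for every $\gamma\in(0,1]$ there is a learner with
\[
\E\,\Reg(T)\le\Bigl(1-\frac1k+\gamma\Bigr)\Delta_T+11B\sqrt{\Lambda T/\gamma}.
\]
Under $v$-feedback there is a learner with
\[
\E\,\Reg(T)\le\Bigl(1-\frac1{k+1}\Bigr)\Delta_T+4(B^2\Lambda)^{1/3}T^{2/3}.
\]
\end{theorem}

Costly exploration usually leads to a $T^{2/3}$ term. To obtain $\sqrt T$, each candidate predicts its duels from its own graph, and probes estimate only the error of that prediction. The best candidate then suffers probing noise on only $\Delta_T$ rounds. The order $\sqrt T$ is necessary even without manipulation \cite{BPS09}. It can also be reached under $v$-feedback, with a larger absolute constant.

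\begin{theorem}\label{thm:sqrt}
Under $v$-feedback and arbitrary tie-breaking, there is a learner with
\[
\E\,\Reg(T)\le5\Delta_T+19B\sqrt{\Lambda T}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:online}.

\section{Discussion}

An agent whom the model gets wrong costs a sample-efficient learner $1-1/k$ of a mistake in the worst case. This price is the same for one candidate graph as for a VC class of graphs, and it is the same for random and adversarial arrivals.

Some questions remain. Under $v$-feedback we only locate the optimal factor in $[1-\frac1k,1-\frac1{k+1}]$. An \emph{online} learner that sees $x_t$ in advance can tailor its classifier to each agent. Our upper bounds apply to it, but our lower bound loses a factor of two (Remark~\ref{rem:advance}). We have not optimized the polynomial in $k$, which is larger than the $k^2$ in the sample bound of \cite{CMMS24}. Finally, our results are statistical, since the algorithms enumerate candidates.

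\appendix

\section{Background}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $\mathcal F$ have VC dimension $d$, and fix $f^\star\in\mathcal F$. Draw $m=O((d\log(1/\tau)+\log(1/\delta))/\tau)$ i.i.d.\ points. With probability at least $1-\delta$, every $f\in\mathcal F$ that agrees with $f^\star$ on these points disagrees with it on a set of probability at most $\tau$. Moreover, $\mathcal F$ has at most $(m+1)^d$ patterns on the points \cite{BEHW89}.
\item[(F2)] The deterministic algorithm SOA makes at most $\ld(\cH)$ mistakes on any sequence of points labeled by a member of $\cH$ \cite{Lit88}.
\item[(F3)] A real polynomial $P$ of degree at most $K$ satisfies $\max_{[0,1]}|P'|\le2K^2\max_{[0,1]}|P|$. This is Markov's inequality for polynomials.
\item[(F4)] For every finite antisymmetric matrix $A$ there is a distribution $\pi$ with $\sum_e\pi(e)A(e,e')\le0$ for all $e'$. This follows from the minimax theorem.
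\item[(F5)] For $n$ experts, let $\pi_t(e)\propto\exp(-\eta\sum_{s<t}g_s(e))$, where $|\eta g_t|\le1$. Then for every $e$,
\[
\sum_t\bigl(\langle\pi_t,g_t\rangle-g_t(e)\bigr)\le\frac{\ln n}\eta+\eta\sum_t\langle\pi_t,g_t^2\rangle .
\]
\end{enumerate}

We also use a form of the Prod algorithm of \cite{CMS07}.

\begin{lemma}\label{lem:prod}
Start $n$ experts with weight $1$ and update $w_{t+1}(e)=w_t(e)(1-\eta g_t(e))$, where $|\eta g_t|\le1/2$. Let $\pi_t\propto w_t$, and suppose that $\langle\pi_t,g_t\rangle$ has mean zero given the past. Then for any expert $e^\star$, even one chosen in hindsight,
\[
\E\Bigl[-\sum_tg_t(e^\star)\Bigr]\le\frac{\ln n}\eta+\eta\,\E\sum_tg_t(e^\star)^2 .
\]
\end{lemma}
\begin{proof}
The total weight is a martingale, so $\E\ln w_{T+1}(e^\star)\le\ln n$ by Jensen's inequality. Now use $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$.
\end{proof}

\section{Probing}\label{app:probe}

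\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The probe draws $p$ uniformly from the grid $\{1/J,2/J,\dots,1\}$. It then implements a set $S$ that contains each point of $\cX$ independently with probability $p$.

\emph{Extrapolation.} Let $P$ have degree at most $k+1$. Every point of $[0,1]$ is within $1/J$ of the grid, so (F3) gives
\[
\max_{[0,1]}|P|\le\max_{\rm grid}|P|+\tfrac12\max_{[0,1]}|P|.
\]
Hence $|P(0)|\le2\max_{\rm grid}|P|$ and $|P'(0)|\le J\max_{\rm grid}|P|$. By the Hahn--Banach theorem, the functionals $P(0)$ and $-P'(0)$ are linear combinations of the grid values, with coefficient vectors of $\ell_1$-norm at most $2$ and $J$. Multiplying the coefficients by $J$ gives functions $\alpha,\beta$ on the grid such that, for all such $P$,
\[
\E[\alpha(p)P(p)]=P(0),\qquad \E[\beta(p)P(p)]=-P'(0),\qquad|\alpha|\le2J,\quad|\beta|\le J^2 .
\]

\emph{Three estimators.} Fix the agent and her ranking. For a finite set $Q$ let $M(Q)=\ind{Q\cap R=\emptyset}$. Given $p$, the probability that the agent is rejected and $Q\subseteq S$ is $M(Q)\,p^{|Q|}(1-p)^{|R|}$. The probability that she is accepted at her $i$-th ranked option is $p(1-p)^{i-1}$. Therefore, for every $A\subseteq\cX$,
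\begin{align}
\E\bigl[\alpha(p)\,p^{-|Q|}\,\ind{\text{rejected},\ Q\subseteq S}\bigr]&=M(Q),\label{eq:e1}\\
\E\bigl[\beta(p)\,p^{-|Q|}\,\ind{\text{rejected},\ Q\subseteq S}\bigr]&=|R|\,M(Q),\label{eq:e2}\\
\E\bigl[\alpha(p)\,p^{-1}\,\ind{\text{accepted},\ v\in A}\bigr]&=|R\cap A|.\label{eq:e3}
\end{align}
We use \eqref{eq:e1} with $|Q|\le3$ and \eqref{eq:e2} with $|Q|\le2$. Each estimator is then bounded by $2J^4$. The first two vanish unless the agent is rejected. So they are computable under $v$-feedback even when $Q$ depends on $x$.

\emph{Expanding $\varphi$.} Write $W=W(h)$. The set $R\setminus(U\setminus h)$ is the disjoint union of $R\cap h$ and $R\setminus(U\cup h)$. Thus \eqref{eq:phi} says that
\[
\varphi(h)=\frac{|R\cap h|}\kappa+Z(h)\Bigl(1-\frac{|R|}\kappa+\frac1\kappa\sum_{u\in U\setminus h}\ind{u\in R}\Bigr).
\]
We substitute the identities
\[
Z(h)=M(\emptyset)-M(W),\qquad Z(h)\ind{u\in R}=M(\emptyset)-M(W)-M(\{u\})+M(W\cup\{u\}).
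\]
Under $v$-feedback we estimate $|R\cap h|$ by \eqref{eq:e3} with $A=h$, which does not involve $x$. Under $(x,v)$-feedback we first write
\[
|R\cap h|=|R\cap(h\setminus U)|+\sum_{u\in U\cap h}\bigl(M(\emptyset)-M(\{u\})\bigr),
\]
and use \eqref{eq:e3} only for $A=h\setminus U$. In the exceptional case we use the constant $1$.

This gives an unbiased estimator $\hat\varphi(h)$ that is symmetric in $G,G'$. Since $|U|\le2k+1\le3\kappa$, the absolute coefficients in the expansion sum to at most $1+2+2+12=17$. So $|\hat\varphi|\le34J^4$, and $\hat D(e,e')=(1-2y)(\hat\varphi(h)-\hat\varphi(h'))$ satisfies (i).

For (ii), we have $p=1/J$ with probability $1/J$. In that case $S\cap R=\{u\}$ with probability at least $J^{-1}(1-1/J)^k\ge1/(2J)$.

For (iii), the ranking affects only \eqref{eq:e3}. That estimator vanishes when $A$ is disjoint from $U$ and $R\subseteq U$.
\end{proof}

\begin{remark}\label{rem:ties}
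Take $\varphi=Z$ instead. Then $0\le a(h)-Z(h)\le1$, and the difference vanishes if either graph is right. Only \eqref{eq:e1} is needed, and neither it nor the proof of (ii) depends on how ties are broken. Hence Theorems~\ref{thm:pac} and~\ref{thm:online} hold under arbitrary tie-breaking with $c$ replaced by $1$.
\end{remark}

\section{PAC Learning}\label{app:pac}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
We obtain additive error $9\eps$ with failure probability $O(\delta)$. Rescaling gives the theorem. Fix $h^\star\in\cH$ and $G^\dagger\in\cG$ with $\cL(h^\star)\le\OPT+\eps$ and $\Lnb(G^\dagger)\le\Delta+\eps$.

\emph{Step 1: finite covers.} Let $\tau=q\eps$, and take $m$ large enough for each use of (F1) below. Run $m$ probes. Let $\cH_0\subseteq\cH$ contain one representative of each pattern on $v_1,\dots,v_m$. By (F1), the representative $h_0$ of $h^\star$ disagrees with $h^\star$ on the response to a fresh probe with probability at most $\tau$. By Lemma~\ref{lem:probe}(ii), they disagree somewhere on $R$ with probability at most $\tau/q=\eps$. Hence $\cL(h_0)\le\OPT+2\eps$.

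Under $v$-feedback let $\cG_0=\cG$ and $G_0=G^\dagger$. Under $(x,v)$-feedback we build $\cG_0$ in two stages. The first captures the true arcs, and the second removes spurious ones.

First, let $\cG_1\subseteq\cG$ represent all patterns on the pairs $(x_i,v_i)$. As above, the representative $G_1$ of $G^\dagger$ agrees with $G^\dagger$ on all of $\{x\}\times R$, except with probability $\eps$.

Second, observe $m$ fresh origins $x_i'$. For each $G\in\cG_1$, draw $u_i$ uniformly from $N_G[x_i']$, and let $\cG_2(G)\subseteq\cG$ represent all patterns on the pairs $(x_i',u_i)$. Apply (F1) conditionally on $G_1$. The representative $G_2\in\cG_2(G_1)$ of $G^\dagger$ agrees with $G^\dagger$ on all of $\{x\}\times N_{G_1}[x]$, except with probability $(k+1)\tau\le\eps$.

Let $\cG_0=\{G\cap G':G\in\cG_1,\ G'\in\cG_2(G)\}$ and $G_0=G_1\cap G_2$, where we intersect arc sets. Suppose $G^\dagger$ is right about an agent and both agreements hold. Then $R\subseteq N_{G_1}[x]$, and $N_{G_0}[x]=N_{G_1}[x]\cap R=R$. So $\Lnb(G_0)\le\Delta+3\eps$.

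We have $|\cH_0|\le(m+1)^{\vcd(\cH)}$, and under $(x,v)$-feedback $|\cG_0|\le(m+1)^{2\vcd(\cG)}$.

\emph{Step 2: the game.} Average $\hat D$ over $O(B^2\log(|\cG_0||\cH_0|/\delta)/\eps^2)$ fresh probes. By Hoeffding's inequality, the resulting antisymmetric matrix on $\cG_0\times\cH_0$ is entrywise within $\eps$ of $\E_\cD D$. Let $\pi$ be given by (F4), and put $\mu=\E_{(G,h)\sim\pi}\cL(h)$. With $e_0=(G_0,h_0)$, Lemma~\ref{lem:duel} gives
\[
\mu-\cL(h_0)\le\sum_e\pi(e)\,\E_\cD D(e,e_0)+c\,\Lnb(G_0)\le\eps+c\,\Lnb(G_0).
\]
Hence $\mu\le\OPT+c\Delta+6\eps$.

\emph{Step 3: a single hypothesis.} We use Levin's work investment strategy (see \cite{Gol14}). The learner observes the loss of any hypothesis it implements. By implementing fresh draws from $\pi$ for $\tilde O(1/\eps^2)$ rounds, it obtains a number $b\in[\mu+\eps,\mu+3\eps]$.

For $h$ drawn from $\pi$, the variable $z=\max\{b-\cL(h),0\}$ satisfies $z\le2$ and $\E z\ge\eps$. With $r=\lceil\log_2(2/\eps)\rceil$ we have
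\[
z\le\frac\eps2+\sum_{j=0}^r2^{1-j}\,\ind{z\ge2^{-j}}.
\]
So some $j^\star\le r$ satisfies $\Pr(z\ge2^{-j^\star})\ge2^{j^\star}\eps/(4(r+1))$.

For each $j=0,\dots,r$, draw $\lceil4(r+1)\ln(1/\delta)/(2^j\eps)\rceil$ hypotheses from $\pi$. Estimate the loss of each to within $2^{-j-1}$, using $\tilde O(4^j)$ rounds. Output any hypothesis whose estimate is at most $b-2^{-j-1}$.

With probability $1-O(\delta)$, all estimates are accurate and some hypothesis at level $j^\star$ passes. Every passing hypothesis then has loss at most $b\le\OPT+c\Delta+9\eps$. This step takes $\tilde O(1/\eps^2)$ rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Probe with the single density $p=\eps/(k+1)$, and use
\[
\hat\varphi(h)=\ind{\text{rejected}}\bigl(1-p^{-|W(h)|}\ind{W(h)\subseteq S}\bigr).
\]
This is bounded by $p^{-2}$. Its mean is $\varphi(h)=(1-p)^{|R|}Z(h)$, read as $0$ for infinite $R$. Always $0\le a(h)-\varphi(h)\le1$. If either graph is right, then $Z(h)=a(h)$ and $|R|\le k+1$, so $a(h)-\varphi(h)\le\eps$. Thus Lemma~\ref{lem:duel} holds with $c=1$ and an additive $\eps$. Run Steps 2 and 3 on $\cG\times\cH$ with $B=2p^{-2}$, and rescale $\eps$ and $\delta$.
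\end{proof}

\section{Online Learning}\label{app:online}

Let $h^\star$ and $G^\dagger$ attain the minima in the definitions of $\Reg(T)$ and $\Delta_T$. Every learner below probes with probability $\rho$ in each round. Let $\xi_t$ indicate a probe, and let $\E_t$ denote expectation given the rounds before $t$.

\subsection{A Finite Set of Experts}

We apply the construction of \cite{BPS09} to the observed points. For each $I\subseteq[T]$ with $|I|\le d$, keep a copy of SOA. After each round $t\in I$, feed it $v_t$ with the label opposite to its current prediction. Let $h_t^I$ be its hypothesis at the start of round $t$, or $\emptyset$ if its history is inconsistent with $\cH$. There are at most $(T+1)^d$ copies.

Define $I^\star$ round by round: put $t\in I^\star$ if $h_t^{I^\star}$ and $h^\star$ disagree at $v_t$. By (F2), $|I^\star|\le d$. Although $I^\star$ is random, $h_t^{I^\star}$ is determined by the rounds before $t$. If it disagrees with $h^\star$ anywhere on $R_t$, then $t\in I^\star$ with conditional probability at least $\rho q$, by Lemma~\ref{lem:probe}(ii). Consequently
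\begin{equation}\label{eq:cover}
\E\sum_t\bigl(\ell_t(h_t^{I^\star})-\ell_t(h^\star)\bigr)\le\frac d{\rho q}\le\frac{B\Lambda}\rho .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:online}}

An expert is a pair $e=(G,I)$. In round $t$ it stands for the candidate $(G,h_t^I)$. The logarithm of the number of experts is at most $\Lambda$.
\begin{itemize}
\item \underline{Prediction:} With probability $\rho$, probe. Otherwise draw $(G,I)\sim\pi_t$ and implement $h_t^I$.
\item \underline{Update:} Apply the update of Lemma~\ref{lem:prod} with a vector $g_t$, defined below, that satisfies
\begin{equation}\label{eq:mean}
\E_t\,g_t(e)=\sum_{e'}\pi_t(e')D_t(e,e').
\end{equation}
\end{itemize}
By antisymmetry, \eqref{eq:mean} implies $\E_t\langle\pi_t,g_t\rangle=0$.

Let $e^\star=(G^\dagger,I^\star)$. The value $g_t(e)$ will depend on $e$ only through its current candidate, so \eqref{eq:mean} also holds for $e^\star$. By Lemma~\ref{lem:duel},
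\[
\E_t\,\ell_t(h_t)-\ell_t(h_t^{I^\star})\le\rho-\E_t\,g_t(e^\star)+c\cdot\ind{G^\dagger\text{ is wrong in round }t}.
\]
Sum over $t$, and apply Lemma~\ref{lem:prod} and \eqref{eq:cover}. Provided that $|\eta g_t|\le1/2$, we get
\begin{equation}\label{eq:master}
\E\,\Reg(T)\le c\Delta_T+\rho T+\frac{B\Lambda}\rho+\frac\Lambda\eta+\eta\,\E\sum_tg_t(e^\star)^2 .
\end{equation}
In both cases below, the claimed bound is trivial if the chosen $\rho$ exceeds $1$.

\paragraph{$v$-feedback}
Take $g_t(e)=\frac{\xi_t}\rho\sum_{e'}\pi_t(e')\hat D_t(e,e')$. Then \eqref{eq:mean} holds, $|g_t|\le B/\rho$, and $\E_tg_t(e^\star)^2\le B^2/\rho$. Set $\rho=(B^2\Lambda/T)^{1/3}$ and $\eta=\rho^2/B^2$. Then $|\eta g_t|\le1/2$, and each of the last four terms of \eqref{eq:master} is at most $\rho T$.

\paragraph{$(x,v)$-feedback}
For $e=(G,I)$, let $\hat D_t^G(e,e')$ be the value that $\hat D_t(e,e')$ would take for the same probe and the agent $(x_t,N_G[x_t],y_t)$. The learner can compute it. By Lemma~\ref{lem:probe}(iii) it does not depend on the ranking, and it equals $\hat D_t(e,e')$ whenever $G$ is right. For $e'=(G',I')$, its mean is $\ell_{G,t}(h_t^I)-\ell_{G,t}(h_t^{I'})$, by Lemmas~\ref{lem:duel} and~\ref{lem:probe} applied to this fictitious agent. Take
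\[
g_t(e)=\sum_{e'=(G',I')}\pi_t(e')\Bigl[\ell_{G,t}(h_t^I)-\ell_{G,t}(h_t^{I'})+\frac{\xi_t}\rho\bigl(\hat D_t(e,e')-\hat D_t^G(e,e')\bigr)\Bigr].
\]
Then \eqref{eq:mean} holds, $|g_t|\le3B/\rho$, and
\[
\E_t\,g_t(e^\star)^2\le2+\frac{8B^2}\rho\,\ind{G^\dagger\text{ is wrong in round }t}.
\]
Set $\rho=B\sqrt{\Lambda/(\gamma T)}$ and $\eta=\gamma\rho/(8B^2)$, so that $|\eta g_t|\le1/2$. In \eqref{eq:master} we have $B\Lambda/\rho\le\rho T$ and $\Lambda/\eta=8\rho T$. The last term is at most $\rho T+\gamma\Delta_T$. The total is at most $(c+\gamma)\Delta_T+11\rho T$.\qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Set $\rho=B\sqrt{\Lambda/T}$. We may assume $\rho\le1/4$, since otherwise the bound is trivial. The learner keeps a distribution $\sigma_t$ over $\cG$ and a distribution $\pi_t$ over the sets $I$. It probes with probability $\rho$, implements $\emptyset$ with probability $\rho$, and otherwise implements $h_t^I$ for $I\sim\pi_t$.

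\emph{Predicting the neighborhood.} If $N_G(x_t)=N_{G'}(x_t)$, let $\Gamma_t(G,G')=0$. Otherwise let $u$ be the first element of their symmetric difference. Let $\Gamma_t(G,G')=1$ if $G$ errs on whether $u\in R_t$, and $-1$ if $G'$ does. In the latter two cases $\Gamma_t=\pm(2M(\{u\})-M(\emptyset))$, with the plus sign when $u\in N_G(x_t)$. So \eqref{eq:e1} gives an unbiased antisymmetric estimator $\hat\Gamma_t$. It is bounded by $B$ and vanishes when the two neighborhoods agree.

Update $\sigma_t$ by Lemma~\ref{lem:prod}, with
\[
f_t(G)=\frac{\xi_t}\rho\sum_{G'}\sigma_t(G')\hat\Gamma_t(G,G'),\qquad\eta=\frac\rho{5B^2}.
\]
Let $s_t$ be the $\sigma_t$-mass of graphs that disagree with $G^\dagger$ at $x_t$. Then $\eta\,\E_tf_t(G^\dagger)^2\le s_t/5$. Also, $-\E_tf_t(G^\dagger)$ equals $s_t$ if $G^\dagger$ is right, and is at least $-s_t$ otherwise. The lemma gives
\[
\frac45\,\E\sum_{t:\,G^\dagger\text{ right}}s_t\le\frac65\Delta_T+\frac{5B^2\Lambda}\rho .
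\]
Draw $G_t\sim\sigma_t$ independently of the other choices in round $t$. When $G^\dagger$ is right, $G_t$ is wrong with probability $s_t$. Hence
\begin{equation}\label{eq:graph}
\E\,|\{t:G_t\text{ is wrong}\}|\le\frac52\Delta_T+\frac{7B^2\Lambda}\rho .
\end{equation}

\emph{Learning from rejections.} Define
\[
r_t(h)=\ind{h\cap N_{G_t}[x_t]=\emptyset},\qquad \bar r_t=\sum_I\pi_t(I)r_t(h_t^I),\qquad P_t=\rho+(1-2\rho)\bar r_t.
\]
Let $A_t$ be the event that the round is not a probe, the agent is rejected, and $r_t(h_t)=1$. Given the past and $G_t$, it has probability $\zeta_tP_t$ for some $\zeta_t\in[0,1]$, and $\zeta_t=1$ if $G_t$ is right. Update $\pi_t$ as in (F5), with learning rate $\rho$ and
\[
g_t(I)=(2y_t-1)\,r_t(h_t^I)\,\ind{A_t}/P_t .
\]
This is computable because a rejection reveals $x_t$, and $|\rho g_t|\le1$.

Given the past and $G_t$, the mean of $\langle\pi_t,g_t^2\rangle$ is at most $\bar r_t/P_t\le2$. The mean of $\langle\pi_t,g_t\rangle-g_t(I^\star)$ is
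\[
\zeta_t(2y_t-1)\bigl(\bar r_t-r_t(h_t^{I^\star})\bigr)\in[-1,1].
\]
This equals $\sum_I\pi_t(I)\ell_t(h_t^I)-\ell_t(h_t^{I^\star})$ if $G_t$ is right, and differs from it by at most $2$ otherwise. Combining (F5), \eqref{eq:cover} and \eqref{eq:graph} gives
\[
\E\,\Reg(T)\le2\rho T+\Bigl(\frac\Lambda\rho+2\rho T\Bigr)+\frac{B\Lambda}\rho+5\Delta_T+\frac{14B^2\Lambda}\rho\le5\Delta_T+19\rho T,
\]
as claimed.\qed

\section{The Lower Bound}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\theta=\gamma/5$, so that $T_0\le\theta^4\lambda^2n/k$.

\emph{Random matrices.} Let $\mu_0$ be the law of a $k\times n$ binary matrix $b$ with independent columns, each drawn as follows. With probability $\theta$ the column is a uniformly random unit vector. Otherwise it is all ones with probability $1/k$, and all zeros with probability $1-1/k$. Denote the rows by $b_1,\dots,b_k$. For $s\in[n]$ let
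\[
f_s=\theta^{-1}\ind{\text{column }s\text{ is a unit vector}}-1.
\]
A given entry equals $1$ with probability $1/k$, whether or not its column is a unit vector. Hence, under $\mu_0$ and conditionally on any one row, the $f_s$ are independent, with mean zero and variance at most $1/\theta$.

Let $\mu_s$ have density $1+(1-\theta)f_s$ with respect to $\mu_0$. This density is at least $\theta$. Under $\mu_s$, column $s$ is a unit vector with probability at least $1-\theta$.

\emph{The classes.} A \emph{block} consists of a node $o$, a node $(i,z)$ for each $i\in[k]$ and $z\in\{0,1\}^n$, and a node $x_b$ for each matrix $b$. Write $V(b)=\{(i,b_i):i\in[k]\}$. The model graph $G$ has arcs from each $x_b$ to $V(b)$, and no others. The hypothesis $h_s$ accepts exactly the nodes $(i,z)$ with $z_s=1$.

The space $\cX$ consists of $N$ disjoint blocks, where $N$ is chosen below. The graph $G$ and each $h_s$ act in the same way on every block. Put $\cG=\{G\}$ and $\cH=\{h_1,\dots,h_n\}$.

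For $s\in\{0,1,\dots,n\}$, let $\nu_s$ be the following law of an agent within a block.
\begin{enumerate}
\item With probability $\lambda$ she is positive, starts at $o$, and can move to $V(b)$, where $b\sim\mu_s$.
\item With probability $\lambda$ she is negative, starts at $x_b$, and can move to $V(b)$, where $b\sim\mu_0$.
\item With probability $1-2\lambda$ she is negative, starts at $o$, and cannot move.
\end{enumerate}
The model is wrong exactly about the first type. For $s\ge1$,
\begin{equation}\label{eq:good}
\E_{\nu_s}\ell(h_s)\le\lambda\theta+\lambda(\theta+1/k).
\end{equation}
Under $\nu_0$, every set $S$ has expected loss at least $\lambda$. Indeed, if $o\in S$, the third type contributes $1-2\lambda\ge\lambda$. Otherwise let $\omega=\Pr_{\mu_0}(V(b)\cap S\ne\emptyset)$. The first two types then contribute at least $\lambda(1-\omega)+\lambda\omega$.

\emph{Information in one round.} Fix the implemented set and a positive agent's block. Describe her response by $i\in\{0,\dots,k\}$, where $i=0$ means that she stays and $i\ge1$ means that she moves to $(i,b_i)$. Let $\psi_i(b)\in[0,1]$ be the probability of response $i$. We may reveal $(i,b_i)$ to the learner, with the convention $b_0=b_1$. Let $P_s$ be the law of this observation when $b\sim\mu_s$. With probabilities and expectations taken under $\mu_0$,
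\begin{align*}
P_0(i,z)&=\Pr(b_i=z)\,\E[\psi_i\mid b_i=z],\\
P_s(i,z)-P_0(i,z)&=(1-\theta)\Pr(b_i=z)\,\E[\psi_if_s\mid b_i=z].
\end{align*}
Bessel's inequality and $\psi_i^2\le\psi_i$ give
\[
\sum_{s=1}^n\E[\psi_if_s\mid b_i=z]^2\le\theta^{-1}\,\E[\psi_i\mid b_i=z].
\]
The laws $P_s$ and $P_0$ have the same support, and $P_s\ge\theta P_0$. Bounding KL divergence by $\chi^2$ divergence, we obtain
\begin{equation}\label{eq:info}
\sum_{s=1}^n\mathrm{KL}(P_0\|P_s)\le\frac1\theta\sum_{i,z}\sum_{s=1}^n\frac{(P_s(i,z)-P_0(i,z))^2}{P_0(i,z)}\le\frac1{\theta^2}\sum_{i,z}\Pr(b_i=z)\le\frac{k+1}{\theta^2}.
\end{equation}

\emph{Many rounds.} Consider an \emph{ideal process} of at most $T_0$ rounds. Each round has a fresh agent from $\nu_s$, in a block chosen independently of $s$ and of the agents. The block, type and origin have the same law for every $s$, and so does the response of a negative agent. Hence \eqref{eq:info} bounds the sum over $s$ of the conditional divergences in each round, even if origins are shown in advance.

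Include the learner's coins in the transcript. The chain rule takes expectations under $s=0$ for every $s$, so the divergences of the transcripts sum to at most $T_0(k+1)/\theta^2$. By Pinsker's and Jensen's inequalities, the total variation distance to the transcript for $s=0$, averaged over $s\in[n]$, is at most
\[
\sqrt{\frac{T_0(k+1)}{2\theta^2n}}\le\theta\lambda .
\]
Now draw $s$ uniformly from $[n]$. In any round whose hypothesis is chosen without seeing the current agent, the mistake probability under $s=0$ is at least $\lambda$. Therefore, in such a round,
\begin{equation}\label{eq:mistake}
\Pr(\text{mistake})\ge(1-\theta)\lambda .
\end{equation}

\emph{A fixed true graph.} Draw $s$ uniformly from $[n]$, and place one independent agent from $\nu_s$ in each block. Let $G^\star$ be $G$ together with the arcs of the positive agents. It has out-degree at most $k$.

For (b), take $N\ge T_0$ and present the agent of block $t$ in round $t$. This is an ideal process, and $\E\Delta_T=\lambda T$. By \eqref{eq:good} and \eqref{eq:mistake}, the expected regret is at least $(1-1/k-3\theta)\lambda T$.

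For (a), let $\cD$ be uniform over the $N$ agents. Then $\Delta$ is the fraction of positive agents. Choose $N$ so large that $T_0^2/N\le\theta\lambda$ and $\Pr(|\Delta-\lambda|>\theta\lambda)\le\theta\lambda$. Append to the training phase one round in which the output $\hat h$ is implemented. Unless a block is sampled twice, the interaction can be coupled with an ideal process. So \eqref{eq:mistake} gives $\E\cL(\hat h)\ge(1-2\theta)\lambda$, on average over instances.

By \eqref{eq:good}, the average excess error is at least $(1-1/k-4\theta)\lambda$. The excess error never exceeds $1$, so instances with $|\Delta-\lambda|>\theta\lambda$ contribute at most $\theta\lambda$ to this average. The remaining instances contribute at least $(1-1/k-5\theta)\lambda>0$. One of them therefore has expected excess error at least $(1-1/k-\gamma)\lambda$.
\end{proof}

\begin{remark}\label{rem:advance}
Let agents of the second type start at $o$ as well, keeping their moves. Origins then carry no information, so the proof of (b) applies to online learners that see $x_t$ in advance. Now $\E\Delta_T=2\lambda T$, and hence the optimal factor for such learners is at least $\frac12(1-\frac1k)$.
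\end{remark}

\end{document}
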